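# Pool Size Caps Diversity: Upper and Lower Query Bounds for Black-box Attacks on Randomized Purification

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized purification answers each query through a purifier drawn from a secret pool. The main theorem of Guo et al. (2024) bounds the cost of one attack on such a defense by a quantity that is quadratic in the diversity of the pool. It leaves open whether every attack must pay this price. We show that the quadratic growth is unavoidable up to a threshold set by the pool size, and that it cannot continue indefinitely.

For $K$ purifiers in dimension $d$, we give an attack that finds an $\varepsilon$-stationary point of the smoothed loss with $O((d+\min\{K,d\rho\})\varepsilon^{-3})$ queries, where $\rho$ is the normalized squared diversity. We also prove that every adaptive randomized attack needs $\tilde\Omega(\min\{K,1+\rho\}\varepsilon^{-3})$ queries in the worst case, already in polylogarithmic dimension. The bounds agree up to logarithms when $d\le K\le 1+\rho$, and for all $K$ and $\rho$ when $d$ is polylogarithmic.

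## 1. Introduction

A query-based attacker sees only the scores of a classifier and estimates descent directions from their differences. Randomized defenses disturb those differences. In PuriDefense (Guo et al., 2024), two queries pass through independently chosen purifiers, so a change of score may come from the purifier rather than from the input.

Theorem 1 of Guo et al. quantifies this effect. Let $L$ be the Lipschitz constant of the purified losses, $\sigma$ their largest disagreement, $\Delta$ the initial gap and $\mu$ the smoothing radius. Put $\rho=\sigma^2/(L\mu)^2$. In this notation, their theorem says that Gaussian finite-difference descent reaches gradient norm $\varepsilon$ after

$$
O\!\left(d^{3/2}(d+\rho)\,\frac{\Delta L^3}{\mu\varepsilon^4}\right) \tag{1}
$$

queries. They interpret (1) as a lower bound and, associating diversity with pool size, infer that larger pools are more robust. However, (1) is a sufficient number of queries for one algorithm, and the pool size does not appear in it.

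We study the best possible attack under the same oracle and the same success criterion. Our contributions are as follows.

- **A faster attack.** We replace (1) by $O\big((d+\min\{K,d\rho\})\Delta L^2/(\mu\varepsilon^3)\big)$. However diverse the pool is, its size enters additively with the dimension.
- **A lower bound for all attacks.** We prove that $\tilde\Omega\big(\min\{K,1+\rho\}\Delta L^2/(\mu\varepsilon^3)\big)$ queries are necessary, even with exact scores and unrestricted queries.
- **Goldstein stationarity.** Our estimator finds a $(\delta,\varepsilon)$-Goldstein point with $O((d+K)\delta^{-1}\varepsilon^{-3})$ queries. The best previous bound we know that applies to this oracle is $O((d+d^2\sigma^2\delta^{-2})\delta^{-1}\varepsilon^{-3})$ (Liu et al., 2026).

## 2. Related Work

**Randomized Defenses.** Qin et al. (2021) analyze finite-difference attacks under input noise, and Guo et al. (2024) give a similar analysis for pools of purifiers. Both build on Nesterov and Spokoiny (2017) and concern particular attacks. Dbouk and Shanbhag (2022) attack randomized ensembles with white-box access.

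**Zeroth-order Optimization.** Kornowski and Shamir (2024) obtain $O(d\delta^{-1}\varepsilon^{-3})$ for Goldstein stationarity through the conversion of Cutkosky et al. (2023). They evaluate the same random component at two points, which a randomized defense does not allow. Liu et al. (2026) handle independent evaluations, in a noise model more general than ours, at a cost quadratic in $\sigma$.

Our outer iteration combines the recursive momentum of Cutkosky and Orabona (2019) with the Gaussian reweighting of Carmon et al. (2023). The new part of our attack is the matching estimator, which uses randomized truncation in the manner of Rhee and Glynn (2015).

**Lower Bounds.** Chains of sequentially revealed stages are standard (Carmon et al., 2020; Arjevani et al., 2023). Xia and Yuan (2026) multiply the number of stages by an information cost per stage to obtain zeroth-order bounds for labelled components. Zhou et al. (2026) use a recursive construction to place a long smooth chain in fixed dimension. We follow the same general plan with a different chain.

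These works do not measure the cost of hiding the component label. For that we adapt moment matching from support-size estimation (Raskhodnikova et al., 2009; Valiant and Valiant, 2011; Wu and Yang, 2019) to distributions that move with an adaptive query.

## 3. Preliminaries

### 3.1. Threat Model

The defender holds a loss $f$ and purifiers $m_1,\dots,m_K$. Write

$$F^{(k)}=f\circ m_k,\qquad F=\frac1K\sum_{k=1}^K F^{(k)} .$$

A query $x\in\mathbb R^d$ returns the real number $F^{(k)}(x)$ for a fresh uniform index $k$, which is not revealed. The attacker knows $K$ and the numerical bounds of Section 4.3. For patch-wise purification, $K$ counts the assignments of purifiers to patches.

### 3.2. Query-based Attacks

An attack is any measurable adaptive randomized algorithm. Let $F_\mu(x)=\mathbb E F(x+\mu u)$ with $u\sim N(0,I)$. The estimator of Guo et al. is unbiased for $\nabla F_\mu$. As in their proof, iterates are unconstrained, and the output $\hat x$ must satisfy

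$$\mathbb E\|\nabla F_\mu(\hat x)\|^2\le\varepsilon^2. \tag{2}$$

## 4. Attacking a Pool of Purifiers

### 4.1. Our Motivation

A finite pool produces at most $K$ scores at a point. After a very small step, each purifier returns nearly its old score, so the scores can serve as labels. One sample of about $K$ scores at a base point then supports all $d$ finite differences taken there.

Two difficulties remain. Scores may be tied or nearly tied, and tied scores are matched more often than others, which biases the estimate. A random step length resolves the first difficulty, and a reweighting resolves the second.

### 4.2. Gradient Estimation via Matched Answers

Given a point $x$, a radius $r>0$ and a failure probability $\beta\in(0,1)$, the **matching estimator** proceeds as follows.

1. Draw $y$ uniformly from the ball of radius $r/2$ about $x$. Draw $j$ uniformly from $\{1,\dots,\lceil K^2/\beta\rceil\}$ and set $h=\frac{r}{2d^2}(3\sqrt d)^{-j}$.
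2. For $i=1,\dots,d$, draw a uniform unit vector $z_i$ and query $y+hz_i$. Call the answer $Y_i$.
3. Draw $N\ge1$ with $\mathbb P(N\ge n)=2^{1-n}$. Perform $N$ rounds, each consisting of $K$ queries at $y$.
4. Let $Z_i$ be the first answer of step 3 with $|Y_i-Z_i|\le2Lh$, and let $n_i$ be its round. Omitting the unmatched indices, return

$$\hat g(x)=\sum_i 2^{n_i-1}\,\frac{Y_i-Z_i}{h}\,z_i .$$

The expected cost is $d+2K$ queries.

### 4.3. Theoretical Analysis for Gradient-based Attacks

**Assumptions.**

**Assumption 1.** Each $F^{(k)}$ is $L$-Lipschitz in the Euclidean norm.

**Assumption 2.** $|F^{(k)}(x)-F^{(l)}(x)|\le\sigma$ for all $k,l,x$.

**Assumption 3.** $F_\mu(0)-\inf F_\mu\le\Delta$.

If $f$ and the purifiers have Euclidean Lipschitz constants $L_0(f)$ and $L_0(m)$, and $\|m_k(x)-m_l(x)\|\le\nu$, we may take $L=L_0(f)L_0(m)$ and $\sigma=L_0(f)\nu$. Guo et al. bound the gap by $\Delta=LR$, where $R$ is the attack radius. Their parameters $\epsilon$ and $\delta$ correspond to $\mu L\sqrt d$ and $\varepsilon^2$. These substitutions give (1).

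**Notations.** Let $Q^*$ be the infimum of the worst-case expected number of queries, over attacks that achieve (2) on every pool satisfying Assumptions 1–3. Set

$$\rho=\frac{\sigma^2}{L^2\mu^2}=\frac{\nu^2}{L_0(m)^2\mu^2},\qquad B=\frac{\Delta L^2}{\mu\varepsilon^3},\qquad \Lambda=\log\Big(3+\frac{KL\Delta}{\mu\varepsilon^2}\Big).$$

All implicit constants are absolute, and tildes hide powers of $\Lambda$.

**Theorem 1.** *For all $d,K\ge1$ and $0<\varepsilon\le L$,*

$$Q^*=O\Big(\big(d+\min\{K,d\rho\}\big)\Big(B+\frac{L^2}{\varepsilon^2}\Big)\Big).$$

*The bound with factor $d+K$ does not require Assumption 2.*

The proof is in Appendix A.2.

**Single Purifier.** For $K=1$ and $\Delta\ge\mu\varepsilon$, the bound is $O(dB)$.

**Pool of Purifiers.** The bound remains $O(dB)$ for every $K\le d$, whatever the diversity. For any pool and $\Delta\ge\mu\varepsilon$, it improves (1) by a factor of order at least $\sqrt d\,L/\varepsilon$. The improvement is unbounded as $\nu$ grows.

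The estimator also applies to the Goldstein subdifferential $\partial_\delta F(x)$, the convex hull of the Clarke subgradients within distance $\delta$ of $x$.

**Corollary 1.** *Suppose that Assumption 1 holds, $F(0)-\inf F\le\Delta$ and $0<\varepsilon\le L$. An attack achieves $\mathbb E\,\mathrm{dist}(0,\partial_\delta F(\hat x))\le\varepsilon$ with*

$$O\Big((d+K)\Big(\frac{\Delta L^2}{\delta\varepsilon^3}+\frac{L^2}{\varepsilon^2}\Big)\Big)$$

*expected queries.*

### 4.4. Theoretical Analysis for Arbitrary Attacks

**Theorem 2.** *There are absolute constants $c,C>0$ such that, whenever $d\ge C\Lambda^2$, $L/\varepsilon\ge C\Lambda^9$ and $\Delta/(\mu\varepsilon)\ge C\Lambda^3$,*

$$Q^*\ge \frac{c}{\Lambda^{20}}\,\min\{K,1+\rho\}\,B .$$

The last two conditions hold for all sufficiently small $\varepsilon$. The proof, in Appendix A.3, has three ingredients:

- A pool can hide one bit of its mean from $\tilde\Omega(\min\{K,1+\rho\})$ queries.
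- A secret key can be spread over such bits so that $\tilde\Omega(L^2/\varepsilon^2)$ of them are needed to guess it.
- A binary counter forces the attacker to find $\tilde\Omega(\Delta/(\mu\varepsilon))$ keys in order.

Since $d+\min\{K,d\rho\}\le2d\min\{K,1+\rho\}$, the two theorems give the following.

**Corollary 2.** *Assume the conditions of Theorem 2. If $d\le K\le1+\rho$, then $Q^*=\tilde\Theta(KB)$. If $d\le\Lambda^{O(1)}$, then $Q^*=\tilde\Theta(\min\{K,1+\rho\}B)$.*

> **Implications.** For a suitably designed pool, every attack pays a factor quadratic in the diversity until that factor reaches the pool size. No amount of diversity raises the cost above $O((d+K)B)$.

## 5. Comparison and Limitations

Table 1 collects the bounds, omitting the additive terms that do not involve $\Delta$.

**Table 1.** Query bounds for a pool with hidden indices.

| Criterion | Source | Queries |
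|---|---|---|
| (2) | Guo et al. (2024) | $O(d^{3/2}(d+\rho)\,B\,L/\varepsilon)$ |
| (2) | **Theorem 1** | $O((d+\min\{K,d\rho\})B)$ |
| (2) | **Theorem 2** | $\tilde\Omega(\min\{K,1+\rho\}B)$ |
| Goldstein | Liu et al. (2026) | $O((dL^2+d^2\sigma^2/\delta^2)\Delta/(\delta\varepsilon^3))$ |
| Goldstein | **Corollary 1** | $O((d+K)L^2\Delta/(\delta\varepsilon^3))$ |

**Dimension.** Outside the regimes of Corollary 2, our bounds can differ by a factor $\tilde O(d)$. We do not determine the optimal dependence on $d$ there.

**Precision.** The matching estimator uses exact scores and may take exponentially small steps. It is not a claim about floating-point deployments. The lower bound also holds for rounded scores, since an attacker can round exact ones.

**Scope.** Like (1), our results concern stationarity rather than misclassification. The hard pools are constructed, and trained purifiers may be easier to attack.

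## 6. Conclusion

We replaced the convergence estimate for one attack on randomized purification by a faster attack and a lower bound against all attacks. Together they show that diversity can raise the query cost only as far as the number of purifiers allows. The remaining dimension gap and the effect of finite precision are open.

## Impact Statement

This work is theoretical. It indicates that evaluations of randomized defenses should include attacks that recognize repeated scores.

## Appendix A. Proofs for the Theoretical Analysis

### A.1. Definitions and Standard Facts

Write $[t]_a^b$ for $t$ clipped to $[a,b]$. For a function $\phi$, let $\phi_s(x)=\mathbb E\phi(x+su)$ with $u\sim N(0,I)$. We use the following facts.

- $\nabla\phi_s(x)=s^{-1}\mathbb E[\phi(x+su)u]$, and hence $\|\nabla\phi_s\|\le\sup|\phi|/s$.
- If $\phi$ is $G$-Lipschitz, then $\nabla^2\phi_s(x)=s^{-1}\mathbb E[\nabla\phi(x+su)u^\top]$, and hence $\nabla\phi_s$ is $(G/s)$-Lipschitz.
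- $\phi_\mu=(\phi_{\mu/\sqrt2})_{\mu/\sqrt2}$.
- A finite sum of $G$-Lipschitz functions on a normed space, no two of which are nonzero at the same point, is $G$-Lipschitz.

Symbols introduced inside the proof of a lemma are local to that proof.

### A.2. Proof of Theorem 1

**Lemma 1 (Matching).** *Under Assumption 1, there is a bounded probability density $\omega$, supported in the ball of radius $r$, with the following property. For every $x$, the matching estimator can be coupled with a vector $g^*(x)$ so that*

$$\mathbb P(\hat g\ne g^*)\le\beta,\qquad \mathbb Eg^*=\nabla(F*\omega)(x),\qquad \mathbb E\|g^*\|^2\le28L^2 .$$

*Proof.* Put $a_k=F^{(k)}(y)$, and let $k_i$ be the index behind $Y_i$. Then $|Y_i-a_{k_i}|\le Lh$. Define $g^*$ like $\hat g$, except that $a_l$ matches $Y_i$ when $|a_l-a_{k_i}|\le Lh/\sqrt d$.

*Coupling.* The two rules agree unless some $|a_k-a_l|$ lies in $(Lh/\sqrt d,\,3Lh]$. These intervals are disjoint for different $j$. Given $y$, at most $K^2$ values of $j$ are therefore bad, which has probability at most $\beta$.

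*Weights.* Sample infinitely many rounds in advance, and define $n_i$ and $Z_i$ by the ideal rule. Then

$$g^*=\sum_{i=1}^dW_iV_i,\qquad W_i=2^{n_i-1}\mathbf 1\{N\ge n_i\},\qquad V_i=\frac{Y_i-Z_i}{h}z_i .$$

A round misses $k_i$ with probability at most $1/e$. Conditionally on $(y,h,k_i,z_i)$, we thus have

$$\mathbb EW_i=1,\qquad \mathbb EW_i^2=\mathbb E2^{n_i-1}\le\sum_{n\ge0}(2/e)^n<4. \tag{3}$$

*Mean.* Let $\mathcal G$ contain all the randomness except the directions $z_i$. Both $W_i$ and $Z_i$ are $\mathcal G$-measurable, and the $V_i$ are independent given $\mathcal G$. With $v$ uniform in the unit ball, the divergence theorem gives (Flaxman et al., 2005)

$$\mathbb E[V_i\mid\mathcal G]=\tfrac1d\,\nabla_y\,\mathbb E_vF^{(k_i)}(y+hv).$$

This vector has norm at most $L/d$. By (3), $\mathbb Eg^*=\nabla(F*\omega)(x)$, where $\omega$ is the symmetric density of $y-x+hv$.

*Second moment.* Let $D_i=(Y_i-a_{k_i})/h$. By Rademacher's theorem and Fubini's theorem, almost surely

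$$D_i=\int_0^1\langle\nabla F^{(k_i)}(y+thz_i),z_i\rangle\,dt .$$

Given $(h,k_i,z_i)$, the law of $y+thz_i$ is within total variation $1-(1-2h/r)^d\le1/d$ of the law of $y$. Since $y$ is independent of $z_i$,

$$\mathbb ED_i^2\le\mathbb E\langle\nabla F^{(k_i)}(y),z_i\rangle^2+L^2/d\le2L^2/d .$$

Also $\|V_i\|\le|D_i|+L/\sqrt d$. Conditional independence and (3) yield

$$\mathbb E\|g^*\|^2\le\mathbb E\Big(\frac Ld\sum_iW_i\Big)^2+\sum_i\mathbb E\,W_i^2\|V_i\|^2\le4L^2+4(\sqrt2+1)^2L^2\le28L^2. \qquad\square$$

**Lemma 2 (Averaging).** *Under Assumptions 1 and 2, $O(d(1+\rho))$ queries give an unbiased estimator of $\nabla F_{\mu/\sqrt2}(x)$ with second moment $O(L^2)$.*

*Proof.* This is the standard two-point estimator. Let $s=\mu/\sqrt2$, query $x\pm su$ for a standard Gaussian $u$, and form $(Y^+-Y^-)u/(2s)$. Its mean is $\nabla F_s(x)$.

The function $\phi(u)=(F(x+su)-F(x-su))/(2s)$ is odd and $L$-Lipschitz. Gaussian concentration gives $\mathbb E\phi^4=O(L^4)$, so $\mathbb E\phi^2\|u\|^2=O(dL^2)$. The random indices add at most $2\sigma^2d/(4s^2)=d\rho L^2$ to the second moment. Average $\lceil d(1+\rho)\rceil$ independent copies. $\square$

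**Lemma 3 (Descent).** *Let $\tilde F$ be continuously differentiable and $G$-Lipschitz, with an unbiased gradient oracle $g$ of second moment at most $G^2$. Let $\Phi=\tilde F_s$ satisfy $\Phi(0)-\inf\Phi\le\Delta'$, and let $\varepsilon\le G$. A fixed number $O\big(G^2\varepsilon^{-2}(1+\Delta'/(s\varepsilon))\big)$ of calls gives $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2/8$.*

*Proof.* Put $a=\varepsilon^2/(16G^2)$ and $\eta=s\sqrt a/(2G)$. Let $\mathrm{Proj}$ be the projection onto the ball of radius $G$. Start at $x_0=0$, and let $v_0$ be the projected average of $\lceil1/a\rceil$ calls at independent $N(0,s^2I)$ points. Iterate

$$x_{t+1}=x_t-\eta v_t,\qquad v_{t+1}=\mathrm{Proj}\big[(1-a)v_t+\big(1-(1-a)W_t\big)g(y_t)\big].$$

Here $y_t\sim N(x_{t+1},s^2I)$, and $W_t$ is the density of $N(x_t,s^2I)$ with respect to $N(x_{t+1},s^2I)$, evaluated at $y_t$.

Given the past, $W_t$ has mean $1$ and variance $e^{\eta^2\|v_t\|^2/s^2}-1\le2\eta^2\|v_t\|^2/s^2$. The new term in the update therefore has mean $\nabla\Phi(x_{t+1})-(1-a)\nabla\Phi(x_t)$ and second moment at most $a^2G^2+\frac a2\|v_t\|^2$.

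Let $e_t=v_t-\nabla\Phi(x_t)$. Projection does not increase this error, so $\mathbb E\|e_0\|^2\le aG^2$ and

$$\mathbb E\|e_{t+1}\|^2\le(1-a)\mathbb E\|e_t\|^2+a^2G^2+\tfrac a2\mathbb E\|v_t\|^2 .$$

Summing gives

$$\sum_{t<N}\mathbb E\|e_t\|^2\le G^2+NaG^2+\tfrac12\sum_{t<N}\mathbb E\|v_t\|^2.$$

Since $\eta\le s/(2G)$, smoothness gives

$$\Phi(x_{t+1})\le\Phi(x_t)-\tfrac\eta2\|\nabla\Phi(x_t)\|^2-\tfrac\eta4\|v_t\|^2+\tfrac\eta2\|e_t\|^2 .$$

Combining the last two displays,

$$\frac1N\sum_{t<N}\mathbb E\|\nabla\Phi(x_t)\|^2\le\frac{2\Delta'/\eta+G^2}{N}+aG^2.$$

Take $N=\lceil16(2\Delta'/\eta+G^2)/\varepsilon^2\rceil$ and output a uniformly chosen iterate. $\square$

**Proof of Theorem 1.** Lemmas 2 and 3, with $\tilde F=F_{\mu/\sqrt2}$ and $s=\mu/\sqrt2$, give the bound with factor $d+d\rho$.

For the factor $d+K$, take $r=\mu\varepsilon/(4L)$, $\tilde F=F*\omega$ and $s=\mu$. Then $\Phi=F_\mu*\omega$ has gap at most $\Delta+\mu\varepsilon/4$, and $\|\nabla\Phi-\nabla F_\mu\|\le Lr/\mu=\varepsilon/4$. Lemma 3, run with $g^*$, gives

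$$\mathbb E\|\nabla F_\mu(\hat x)\|^2\le2\cdot\varepsilon^2/8+2\cdot\varepsilon^2/16<\varepsilon^2/2.$$

Its number $n$ of calls does not depend on $\beta$. Choose $\beta=\varepsilon^2/(2nL^2)$ and run it with $\hat g$ instead. The two runs differ with probability at most $n\beta$, which adds at most $n\beta L^2=\varepsilon^2/2$ to the expectation. The expected cost is $n(d+2K)$. $\square$

**Proof of Corollary 1.** Corollary 9 of Cutkosky et al. (2023) has the following consequence. If $\tilde F$ and its oracle are as in Lemma 3, and $\tilde F(0)-\inf\tilde F\le\Delta'$, then $O\big(G^2\varepsilon^{-2}(1+\Delta'/(\delta\varepsilon))\big)$ calls give $\mathbb E\,\mathrm{dist}(0,\partial_{\delta/2}\tilde F(\hat x))\le\varepsilon/2$.

Apply this to $\tilde F=F*\omega$ with $r=\delta\varepsilon/(2L)\le\delta/2$. Then $\Delta'\le\Delta+\delta\varepsilon/2$ and $\partial_{\delta/2}\tilde F\subseteq\partial_\delta F$. Replace $g^*$ by $\hat g$ as above, with $\beta=\varepsilon/(2nL)$. $\square$

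### A.3. Proof of Theorem 2

Throughout, let

$$M=\min\{K,1+\rho\},\qquad J=\lceil2\log_2(2K)\rceil,\qquad \mathcal D=([0,1]\times\{0\})\cup(\{1\}\times[-1,1]).$$

#### Hiding one bit in a pool

**Lemma 4.** *There exist $\kappa\in[1/(192J^3),1]$ and, for each $\theta\in\{\pm1\}$, a random family $g_1,\dots,g_K:\mathcal D\to\mathbb R$ with the following properties.*

*(a) Each $g_k$ is $1$-Lipschitz for the $\ell_1$ distance, and $|g_k-g_l|\le\sqrt\rho$. The values $g_k^0=g_k(0,0)$ are nonrandom and do not depend on $\theta$.*

*(b) The function $\bar g=\frac1K\sum_k(g_k-g_k^0)$ satisfies $\mathbb E_\theta\,\bar g(\alpha,t)=\kappa\theta t$.*

*(c) Let $\theta$ be uniform, and draw the family once. Suppose that an adaptive randomized strategy makes a bounded random number $N$ of queries in $\mathcal D$, each answered by $g_k$ for a fresh hidden uniform $k$. Then the posterior mean $\hat\theta$ of $\theta$ satisfies*

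$$\mathbb E\hat\theta^2\le17J^3\,\mathbb EN/M .$$

*Proof.* Let $H=\lfloor\min\{\sqrt\rho,K/(2J^3)\}\rfloor$. If $H=0$, then $M\le2J^3$, and the family $g_k=\theta t$ works because $\mathbb E\hat\theta^2\le\mathbb P(N\ge1)$. Assume from now on that $H\ge1$. Then $H^{-2}\le8J^3/M$.

**Step 1: multiplicities.** For $1\le i\le J$, put

$$c_i=\binom{2J}{J+i}\Big/\binom{2J}{J},\qquad Z=\sum_{i=1}^Jc_i/i^2\in[\tfrac12,2].$$

Let $\mathbb P(I=i)=c_i/(Zi^2)$ and $w=I^2$. Every polynomial $p$ of degree below $2J$ satisfies $\sum_{i=-J}^J(-1)^i\binom{2J}{J+i}p(i)=0$. Taking $p(i)=i^{2j-2}$ gives

$$\mathbb E[(-1)^{I-1}w]=\frac1{2Z}=:\zeta\in[\tfrac14,1],\qquad \mathbb E[(-1)^{I-1}w^j]=0\quad(2\le j\le J). \tag{4}$$

**Step 2: the family.** A *ladder* has levels $0,\dots,H$ and edges $[e-1,e]$ for $e=1,\dots,H$. Each level $a$ owns one *reserve* member, which is the constant function $a$. Each edge owns $J^3$ members. A ladder therefore uses at most $2HJ^3$ members. Form $\lfloor K/(2HJ^3)\rfloor$ ladders, and let all remaining members be zero.

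Put $h_e=\min\{e,H+1-e\}/H$ for $0\le e\le H+1$. Independently for every edge of every ladder, create $N_e$ *particles*, where $N_e$ is the number of fixed points of a uniform permutation of $J$ symbols. Then $N_e\le J$, and

$$\mathbb E[N_e(N_e-1)\cdots(N_e-r+1)]=1\qquad(0\le r\le J). \tag{5}$$

Each particle independently receives a copy of $I$, a sign $\varsigma\in\{\pm1\}$ with $\mathbb E[\varsigma\mid I]=\theta h_e(-1)^{I-1}$, and an independent offset $u$ uniform on $[-3/2,3/2]$. It occupies $w=I^2\le J^2$ members of its edge, all equal to

$$\phi(\alpha,t)=e-\tfrac12+\alpha\,[u+\varsigma t]_{-1/2}^{1/2}.$$

Unoccupied members of the edge equal the constant function $o=e-\frac12$. This proves (a). The construction also makes sense for $\theta=0$.

Given $(I,\varsigma)$, the variable $[u+\varsigma t]_{-1/2}^{1/2}$ has density $1/3$ on $(-\frac12,\frac12)$ and atoms of mass $(1\pm\varsigma t)/3$ at $\pm\frac12$. Its mean is $\varsigma t/3$. So (b) holds with

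$$\kappa=\frac1K\Big\lfloor\frac K{2HJ^3}\Big\rfloor\frac\zeta3\sum_{e=1}^Hh_e\ge\frac1{4HJ^3}\cdot\frac1{12}\cdot\frac H4=\frac1{192J^3}.$$

The same description determines the expected counting measure of one ladder's values at $(\alpha,t)\in\mathcal D$. It equals the corresponding measure for $\theta=0$ plus

$$\theta t\sum_{e=1}^H\frac{\zeta h_e}3(\delta_e-\delta_{e-1})=\theta t\sum_{a=0}^H\beta_a\delta_a,\qquad \beta_a=\frac\zeta3(h_a-h_{a+1}). \tag{6}$$

Here $\sum_a\beta_a=0$ and $|\beta_a|\le1/(3H)$.

**Step 3: an equivalent oracle.** To prove (c), fix the strategy's random seed. Also reveal with each answer which ladder, if any, produced it. This can only increase $\mathbb E\hat\theta^2$. Call a transcript *crowded* if more than $J$ answers from one ladder lie in one closed edge.

Let $P_\theta$ be the law of the transcript. Define a reference law $\tilde P_\theta$ by drawing the family with $\theta=0$ and changing the sampling rule. At a query $(\alpha,t)$, each level-$a$ reserve is selected with probability $(1+\theta t\beta_a)/K$, and every other member with probability $1/K$. We claim that

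$$P_\theta=\tilde P_\theta\quad\text{on uncrowded transcripts of each length }n. \tag{7}$$

Fix a measurable set $\mathcal A$ of such transcripts, and regard members as functions carrying their ladder label. Let $\iota(\phi_1,\dots,\phi_n)$ be the indicator that answering the $i$th query by $\phi_i$, for every $i$, produces a transcript in $\mathcal A$. The counting measure of the family is

$$\Pi=\Pi_0+\sum_{\text{particles }p}w_p(\delta_{\phi_p}-\delta_{o_p}),$$

where $\Pi_0$ is the counting measure without particles. Thus $K^nP_\theta(\mathcal A)=\mathbb E_\theta\int\iota\,d\Pi^{\otimes n}$.

Expand the product and group the times that use the same particle. If more than $J$ times use particles of one edge, the term vanishes, because $\iota=0$ on its support. Otherwise, by (5), the expected number of ways to choose distinct particles for the groups, on prescribed edges, is $1$. Distinct particles have independent attributes. Hence

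$$K^nP_\theta(\mathcal A)=\sum_\pi\int\iota\;d\bigotimes_{G\in\pi}\Xi^\theta_{|G|},\qquad \Xi_j^\theta=\mathbf 1_{\{j=1\}}\Pi_0+\sum_{\text{edges}}\mathbb E_\theta\big[w^j(\delta_\phi-\delta_o)^{\otimes j}\big],$$

where $\pi$ ranges over the set partitions of $\{1,\dots,n\}$.

Partitions with a block larger than $J$ contribute zero. For $2\le j\le J$, (4) gives $\mathbb E_\theta[w^j\mathbf 1\{\varsigma=\pm1\}]=\frac12\mathbb Ew^j$ for each sign, so $\Xi_j^\theta=\Xi_j^0$.

For a remaining partition, fix the functions at the times in nonsingleton blocks. Write the integral over the singleton times as an iterated integral, with the earliest time outermost. At each such time the query is already determined, and $\iota$ depends on the new function only through its labelled value at that query. By (6), the signed measure of this value is the one for $\theta=0$, plus $\theta t\sum_a\beta_a\delta_a$ on each ladder.

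Expanding $K^n\tilde P_\theta(\mathcal A)$ gives exactly the same expression, since the nonrandom change in the reserve weights joins the $\Pi_0$ term. This proves (7).

**Step 4: information.** We may assume that the strategy makes at least one query. The answers of a given ladder in a given edge come from a fixed set of at most $3J^3+2\le4J^3$ members. Among the first $n_0=\lfloor K/(8J^3)\rfloor$ answers, crowding therefore has probability at most

$$K\binom{n_0}{J+1}\Big(\frac{4J^3}K\Big)^{J+1}\le K2^{-J-1}\le\frac1K .$$

Markov's inequality for the event $N>n_0$ now gives $\mathbb P(\text{crowded})\le9J^3\mathbb EN/K$.

In the reference experiments, halt the strategy upon crowding. By (7), its expected length under $\tilde P_\theta$ is then at most $\mathbb E_\theta N$. Even if the family and the indices are revealed, one query contributes at most

$$\sum_{\text{reserves}}\frac1K\cdot\frac{4\beta_a^2}{1-|\beta_a|}\le\frac1{H^2}$$

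to either Kullback–Leibler divergence between $\tilde P_+$ and $\tilde P_-$, because $\mathrm{KL}\le\chi^2$.

Finally, use $\frac{(p-q)^2}{2(p+q)}\le(\sqrt p-\sqrt q)^2$, together with $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}$ in both directions. With (7) and the chain rule,

$$\mathbb E\hat\theta^2=\int\frac{(dP_+-dP_-)^2}{2(dP_++dP_-)}\le\mathbb P(\text{crowded})+\frac{\mathbb EN}{H^2}\le\frac{17J^3\,\mathbb EN}M. \qquad\square$$

#### A binary counter

Let $1\le S\le\ell$ be integers. Take a complete binary tree with heights $1,\dots,S$, and number its $T=2^S-1$ nodes in in-order. Node $v$ has height $s(v)$ and a *key* $b_v\in\{\pm1\}^\ell$. All nodes of height $s$ share one *register* $z_s\in\mathbb R^\ell$. For $z=(z_1,\dots,z_S)$, put

$$q_v(z)=\max\Big\{0,\min_jb_{vj}z_{s(v),j}\Big\},\qquad D_s=2^{s+2},\qquad R_s=5sD_s .$$

For a given $z$, at most one value of the key $b_v$ makes $q_v(z)$ positive.

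For a node $v$ of height $s$ with children $v_L$ and $v_R$, define

$$V_v=5[q_v]_0^{D_s}+(1-\omega_v)V_{v_L}+\omega_v(R_{s-1}+V_{v_R}),\qquad \omega_v=\Big[\frac{q_v-2}{D_s-4}\Big]_0^1,$$

with $V=0$ for missing children.

The *route* of $v$ makes one turn at each height, including height $1$. It goes from the root to $v$, turns left at $v$, and turns right at every lower node. A left turn at $u$ has margin $4-q_u$, and a right turn has margin $q_u-D_{s(u)}+4$. Let $\Gamma_v(z)$ be the smallest margin on the route of $v$, and put $\chi_v=[\Gamma_v-1]_0^1$.

Two different routes separate at a node where their margins sum to $8-D_s\le0$. Moreover, for $v>1$ the route of $v$ turns right at $v-1$. Therefore

$$\text{the sets }\{\Gamma_v>0\}\text{ are disjoint},\qquad \Gamma_v>0\ \Rightarrow\ q_{v-1}>0\quad(v>1). \tag{8}$$

Set $\Psi=\Psi_0-U$, where

$$\Psi_0=-V_{\rm root}+\frac1\ell\sum_{s,j}(|z_{sj}|-2)_+,\qquad U=\frac1\ell\sum_v\chi_v\sum_j[b_{vj}z_{s(v),j}]_{-2}^2 .$$

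**Lemma 5.** *For the norm $\|\cdot\|_\infty$, the functions $\Psi_0$ and $\Psi$ are $6\ell^2$-Lipschitz and $9\ell^2$-Lipschitz, respectively. Moreover,*

$$-R_S-2\le\Psi(z)\le2+\|z\|_1/\ell.$$

*If $q_T(z)=0$, there is a Euclidean unit vector along which the derivative of $\Psi$ is at most $-1/\ell$ almost everywhere on $\mathcal N=\{z':\|z'-z\|_\infty<1\}$.*

*Proof.* Since $R_s=2R_{s-1}+5D_s$, induction gives $0\le V_v\le R_{s(v)}$. Passing from height $s-1$ to height $s$ increases the Lipschitz constant by at most $5+2R_{s-1}/(D_s-4)\le10s-5$. So $V_{\rm root}$ is $5S^2$-Lipschitz. The sum in $\Psi_0$ is $S$-Lipschitz. By (8), $|U|\le2$ and $U$ is $3$-Lipschitz. This proves the Lipschitz and range bounds.

For the last claim, walk down from the root. At a node $u$, turn left if $q_u(z)<1$, turn right if $q_u(z)>D_{s(u)}-1$, and stop otherwise. On $\mathcal N$, we have $\omega_u=0$ at every left turn and $\omega_u=1$ at every right turn.

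*Case 1: the walk stops at $u$.* On $\mathcal N$ we have $0<q_u<D_{s(u)}$, and $V_{\rm root}-V_u$ depends only on higher registers. Move $z_{s(u)}$ with velocity $b_u$. Then $q_u$ increases at rate $1$. Since $R_{s(u)-1}+V_{u_R}-V_{u_L}\ge0$, the function $V_u$ increases at rate at least $5$. The sum in $\Psi_0$ changes at rate at most $1$, and $U$ at rate at most $3$. Thus $\Psi$ decreases at rate at least $1$, while $\|b_u\|=\sqrt\ell$.

*Case 2: the walk does not stop.* Since $q_T(z)=0$, it makes a left turn. Let $v$ be the last node at which it does, so that the walk is the route of $v$. On $\mathcal N$ we have $\chi_v=1$, and all other $\chi_u$ vanish.

Choose $j$ such that $\zeta=b_{vj}z_{s(v),j}$ is below $1$ at $z$, and hence below $2$ on $\mathcal N$. There $V_{\rm root}$ is nondecreasing in $\zeta$. The remaining dependence of $\Psi$ on $\zeta$ is

$$\frac1\ell\Big((|\zeta|-2)_+-[\zeta]_{-2}^2\Big)=-\frac\zeta\ell. \qquad\square$$

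#### The hard pool

Let $\ell$ be a power of two in $[C_0\Lambda,2C_0\Lambda)$, where $C_0$ is a large absolute constant. The constant $C$ of Theorem 2 is chosen after $C_0$. Let $S$ be the largest integer with $200\mu\varepsilon\ell^32^S\le\Delta$. Then

$$1\le S\le\ell,\qquad J\le\ell,\qquad (S+1)\ell\le d,\qquad T\ge\frac{\Delta}{800\mu\varepsilon\ell^3}.$$

Write $x=(\mu y/\ell,\ \mu\ell z,\ x')$, where $y\in\mathbb R^\ell$ and the coordinates $x'$ are unused. Define the *cell* and the *depth* of $y$ by

$$c(y)=(\lfloor y_j\rfloor\bmod2)_{j\le\ell}\in\{0,1\}^\ell,\qquad \psi(y)=8\ell\min_j\mathrm{dist}(y_j,\mathbb Z).$$

For $y$ uniform on $[0,2)^\ell$, these are independent, and

$$\bar\psi:=\mathbb E\,[\psi-1]_0^1\ge\big(1-\tfrac1{2\ell}\big)^\ell\ge\tfrac12.$$

Assign to each cell $c$ a coordinate $j(c)\in\{1,\dots,\ell\}$, using each coordinate equally often. Set

$$A=\frac{L\mu}{24\ell^2},\quad \lambda=\frac{192\ell^4\varepsilon}L,\quad \gamma=\frac{2\lambda}{\kappa\bar\psi},\quad n=\Big\lfloor\frac M{2000J^3\gamma^2}\Big\rfloor,\quad Q=\Big\lfloor\frac{nT}2\Big\rfloor .$$

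We have $\varepsilon/L\le\lambda\le\gamma=O(\ell^7\varepsilon/L)$. The hypotheses give $\gamma\le1/2$ and $n\ge2$. Since $TQ\le e^{2\Lambda}$, we obtain

$$Q=\Omega(MB/\ell^{20}),\qquad TQ2^{-\ell}\le0.01. \tag{9}$$

Draw the keys independently and uniformly. Given the keys, and independently for every pair $(v,c)$, draw a sign $\theta_{v,c}$ with mean $\gamma b_{v,j(c)}$, and then a family $g^{v,c}$ from Lemma 4 with this sign. With $c=c(y)$, put

$$\alpha_v=[\min\{\Gamma_v(z),\psi(y)\}]_0^1,\qquad t_v=-\tfrac12\,\chi_v(z)\,[\psi(y)-1]_0^1\,[z_{s(v),j(c)}]_{-2}^2 .$$

If $t_v\ne0$, then $\alpha_v=1$, so $(\alpha_v,t_v)\in\mathcal D$. The pool is

$$F^{(k)}(x)=A\Big(\lambda\Psi_0(z)+g_k^0+\sum_v\big(g_k^{v,c}(\alpha_v,t_v)-g_k^0\big)\Big). \tag{10}$$

It is realized by the loss $f(x)=L_0(f)x_1$ and the purifiers $m_k=(F^{(k)}/L_0(f),0,\dots,0)$.

Say that $x$ *addresses* $(v,c)$ if $\alpha_v>0$ and $c(y)=c$. By (8), a point addresses at most one pair. Only that pair can contribute to the sum in (10).

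**Lemma 6.** *The pool (10) always satisfies Assumptions 1 and 2. With probability at least $0.99$, it also satisfies Assumption 3, and $\|\nabla F_\mu(x)\|\ge3\varepsilon$ at every $x$ with $q_T(z)=0$.*

*Proof.* The term belonging to $(v,c)$ vanishes on the boundary of its cell. Extended by zero, it is $(18\ell^2/\mu)$-Lipschitz in $x$, because $\alpha_v$ and $t_v$ have constants $8\ell^2/\mu$ and $10\ell^2/\mu$. No two such terms are nonzero together. The term $\lambda\Psi_0$ is $(6\ell/\mu)$-Lipschitz. This gives Assumption 1. Lemma 4(a) gives $|F^{(k)}-F^{(l)}|\le A\sqrt\rho\le\sigma$, which is Assumption 2.

*Concentration.* Let $\xi=\varepsilon/L$. For fixed $(v,j)$, average $\bar g^{v,c}$ over the $2^\ell/\ell$ cells with $j(c)=j$. Given the keys, the summands are independent, $1$-Lipschitz and bounded by $2$, with mean $\kappa\gamma b_{vj}t$.

Apply Chebyshev's inequality on a $\xi$-net of $\mathcal D$ with at most $5/\xi$ points. All these averages are uniformly within $3\xi$ of their means, except with probability $20T\ell^22^{-\ell}\xi^{-3}\le0.01$. Assume that this event holds.

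*Smoothing.* Let $\Theta(x)=A\lambda\Psi(z)+\frac AK\sum_kg_k^0$. Since $\kappa\gamma\bar\psi/2=\lambda$, the average of $F$ over $y\in[0,2)^\ell$ is within $3A\xi$ of $\Theta$, for every $z$.

Smoothing at scale $\mu/\sqrt2$ gives each $y_j$ standard deviation $\ell/\sqrt2$. Modulo $2$, its density relative to the uniform law differs from $1$ by at most $2\sum_{k\ge1}e^{-\pi^2k^2\ell^2/4}$. So $y$ modulo $2$ is within total variation $2^{-\ell}\le\xi/4$ of uniform. Hence $|F_{\mu/\sqrt2}-\Theta_{\mu/\sqrt2}|\le4A\xi$ everywhere. Smoothing once more gives

$$|F_\mu-\Theta_\mu|\le\mu\varepsilon,\qquad\|\nabla F_\mu-\nabla\Theta_\mu\|\le4\sqrt2A\xi/\mu\le\varepsilon .$$

*Gap and gradient.* Smoothing at scale $\mu$ gives each $z_{sj}$ standard deviation $1/\ell$. Since $A\lambda=8\mu\varepsilon\ell^2$, Lemma 5 bounds the gap of $F_\mu$ by

$$A\lambda(R_S+5)+2\mu\varepsilon\le200\mu\varepsilon\ell^32^S\le\Delta.$$

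The Gaussian perturbation of $z$ leaves $\mathcal N$ with probability at most $2\ell^2e^{-\ell^2/2}\le2^{-\ell}$. If $q_T(z)=0$, Lemma 5 therefore gives

$$\|\nabla\Theta_\mu(x)\|\ge\frac{A\lambda}{\mu\ell}\Big(\frac{1-2^{-\ell}}\ell-9\ell^22^{-\ell}\Big)\ge4\varepsilon. \qquad\square$$

#### The keys must be found in order

Consider any strategy that makes at most $Q$ queries to (10). Let $\tau_i$ be the time of its first query with $q_i>0$, or $\infty$ if there is none. Put $\tau_0=0$.

**Lemma 7.** *For every $i\in\{1,\dots,T\}$,*

$$\mathbb P(\tau_i\le Q,\ \tau_i<\tau_{i-1})\le Q2^{-\ell},\qquad \mathbb P(\tau_i\le\min\{Q,\tau_{i-1}+n\})\le1/8 .$$

*Proof.* Fix the strategy's seed and all keys except $b_i$. Modify the pool by replacing $q_i$ with $0$ in $\Psi_0$ and in all margins. Property (8) is preserved. The original and modified experiments make the same queries up to and including time $\tau_i$, so it suffices to treat the modified one. There, $b_i$ affects the answers only through the means of the signs $\theta_{i,c}$.

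By (8), no pair $(i,c)$ is addressed before time $\tau_{i-1}$. The queries before that time are thus independent of $b_i$. Each of them guesses at most one key, which proves the first bound.

For the second bound, stop at time $\min\{Q,\tau_{i-1}+n\}$. The pairs $(i,c)$ are then addressed at most $n+1$ times in total. Let $P_b$ be the law of the transcript when $b_i=b$, and let $P_0$ be its law when the signs $\theta_{i,c}$ are unbiased. Let $\hat\theta_c$ be the posterior mean of $\theta_{i,c}$ under $P_0$.

The variables $(\theta_{v,c},g^{v,c})$ are independent across pairs. Given the past, each answer depends on at most one of them and on a fresh index. By induction, they remain independent given the transcript. Consequently

$$\frac{dP_b}{dP_0}=\mathbb E_0\Big[\prod_c(1+\gamma b_{j(c)}\theta_{i,c})\ \Big|\ \text{transcript}\Big]=\prod_c(1+\gamma b_{j(c)}\hat\theta_c).$$

Apply Lemma 4(c) to each cell, treating the rest of the experiment as the strategy's private randomness. Revealing that randomness can only increase the second moment of the posterior mean. Hence

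$$\sum_c\mathbb E_0\hat\theta_c^2\le17J^3(n+1)/M.$$

Now $\mathbb E_0\hat\theta_c=0$, and $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. Therefore

$$\mathrm{KL}(P_0\|P_b)\le17J^3\gamma^2(n+1)/M\le0.017 .$$

By Pinsker's inequality, $P_b$ is within total variation $0.1$ of $P_0$. Under $P_0$, the queries guess an independent uniform key with probability at most $Q2^{-\ell}\le0.01$. Averaging over $b$ gives the second bound. $\square$

**Proof of Theorem 2.** By Lemma 7 and (9), with probability at least $0.99$ no index $i$ has both $\tau_i\le Q$ and $\tau_i<\tau_{i-1}$. On this event, $\tau_T\le Q$ implies

$$0=\tau_0\le\tau_1\le\dots\le\tau_T\le nT/2.$$

More than $T/2$ indices then satisfy $\tau_i\le\min\{Q,\tau_{i-1}+n\}$. The expected number of such indices is at most $T/8$. By Markov's inequality, every strategy with at most $Q$ queries satisfies

$$\mathbb P(\tau_T\le Q)\le0.01+1/4 . \tag{11}$$

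Suppose that an attack achieves (2) on every admissible pool with at most $Q/8$ expected queries. Run it on (10). Halt it if it attempts a $Q$th query, and otherwise query its output at the end.

Fix a pool for which the conclusion of Lemma 6 holds. The attack is halted with probability at most $1/8$. By (2), its output has $\|\nabla F_\mu\|\ge3\varepsilon$ with probability at most $1/9$. In every other case the last query has $q_T>0$. Hence

$$\mathbb P(\tau_T\le Q)\ge1-0.01-\tfrac18-\tfrac19>0.7,$$

which contradicts (11). Thus $Q^*\ge Q/8$, and (9) completes the proof. $\square$
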